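# The Cost of a Confident-Error Budget: Sample and Query Exponents for Lipschitz Classifiers on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Safeguards that react to low confidence do not catch confident mistakes. ReliableNet addresses such mistakes by minimizing cross-entropy while keeping the Joint Confident-Wrong (JCW) probability below a budget $\alpha$. A trained model that meets the budget with some slack can be certified from $O(1/\alpha)$ held-out examples. We determine what it costs to *train* under the budget, for standard Gaussian inputs in $\mathbb R^d$ and arbitrary labels. The learner may return any randomized predictor. It must meet the budget at a confidence threshold $\varepsilon>1/2$, and its cross-entropy must be within $\delta<\ln(1/\varepsilon)$ of the best feasible classifier with $L$-Lipschitz logit differences. As $d\to\infty$ and then $\alpha\to0$, the minimax sample size is
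$$d^{(2+o(1))\,\kappa\ln(1/\alpha)},\qquad \kappa=\Big(\frac{L}{\operatorname{logit}(\varepsilon e^{\delta})-\operatorname{logit}\varepsilon}\Big)^{2}.$$
In the same regime the statistical-query complexity is $d^{\Theta(\kappa\ln^2(1/\alpha))}$. The budget therefore enters the exponent of the dimension, and it opens an unbounded gap between the two exponents. The sample upper bound rests on a higher-order form of Gaussian concentration. Up to an arbitrarily small error, every $1$-Lipschitz function is a function of boundedly many polynomials of degree below $k$, plus a remainder with sub-Gaussian tails of variance $1/k$.

## 1 Introduction

A deployed classifier is usually allowed to act when its confidence is high, and its other predictions go to a person. The safety of this arrangement depends on how often the classifier is both confident and wrong. Average loss says little about that event when the event is rare.

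Akazan, Mugenga, Geletu, Ngnotchouye and Karambal [1] call its probability the JCW probability. Their method, ReliableNet, minimizes the classification loss under the chance constraint $\mathrm{JCW}\le\alpha$. They give two feasibility guarantees: a uniform bound that grows with the number of parameters, and a held-out certificate. Neither controls the loss of the returned model. This matters because feasibility alone is free: a model that is never confident satisfies every budget. Their formulation therefore raises a basic question.

> How much data and computation does it take to meet a budget $\alpha$ while predicting almost as well as the best model that meets it?

The certificate suggests that the budget should cost a power of $1/\alpha$. We show that this fails for models of unrestricted size that are controlled through their Lipschitz constant, even on Gaussian inputs.

Fix the number of classes, the Lipschitz constant $L$, a threshold $\varepsilon\in(1/2,1)$ and an excess cross-entropy $\delta\in(0,\ln(1/\varepsilon))$. Let $\kappa$ be as in the abstract. Inputs are standard Gaussian, and learners may be randomized and need not return a Lipschitz model. We make three contributions.

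- **The sample exponent, with its leading constant.** As $d\to\infty$ and then $\alpha\to0$, the minimax sample size is $d^{(2+o(1))\kappa\ln(1/\alpha)}$ (Theorem 4.4). To leading order, each tenfold reduction of the budget multiplies it by $d^{2\kappa\ln10}$. The lower bound holds with deterministic labels and a benchmark that makes no confident errors.

- **The query exponent.** For small $\alpha$, an explicit algorithm solves the problem in time $d^{O(\kappa\ln^2(1/\alpha))}$ (Theorem 4.6). For large $d$, no statistical-query algorithm improves this exponent by more than an absolute constant factor (Theorem 4.9).

- **Concentration around low-degree structure.** Gaussian concentration places a $1$-Lipschitz function near a constant, with variance parameter $1$. Replacing the constant by a function of boundedly many polynomials of degree below $k$ lowers that parameter to $1/k$, up to any prescribed error and uniformly in $d$ (Theorem 4.1).

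Section 2 discusses earlier work. Section 3 defines the problem and proves three reductions. Section 4 proves the main theorems, and Section 5 concludes. The appendix contains a decomposition lemma for Gaussian polynomials.

## 2 State-of-the-Art

Four bodies of work bear on the question.

The first concerns *rejection and risk control*. Chow [2] identified the optimal rejection rule for a known distribution, and conformal risk control [3] calibrates a rule on top of a fixed predictor. Learning under error constraints is studied in Neyman–Pearson classification [4], selective classification [5] and constrained learning theory [6]. Those guarantees are expressed through the VC dimension or Rademacher complexity of the trained class. Jiang [7] determines the sample cost of a confidence threshold for realizable binary classes, in the worst case over distributions. We instead fix the input distribution and allow a class of infinite VC dimension.

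The second concerns *reliable learning* [8], where the benchmark makes no errors of a specified type. Under Gaussian inputs it has been studied for halfspaces [9] and multi-index models [10]. Those benchmarks depend on few directions of the input, whereas ours may depend on all of them.

The third concerns *Lipschitz functions in high dimension*. Bizeul and Klartag [11] study their entropy and learnability in mean square. Lange, Marcussen and Vasilyan [12] study agnostic learning of Lipschitz functions and robust classifiers. Root-mean-square accuracy $\zeta$ for a $1$-Lipschitz function corresponds to polynomial degree of order $\zeta^{-2}$. Converting such a guarantee into a failure probability $\alpha$ by Chebyshev's inequality gives an exponent of order $1/\alpha$. We borrow three devices from this area:

- smoothing followed by Hermite truncation [13, 14];
- random polynomials as hard targets [11, 15];
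- moment matching in a hidden subspace, for statistical-query lower bounds [16, 17].

The fourth concerns *the structure of Gaussian polynomials*. Following Kane [18], De and Servedio [19] showed that a low-degree polynomial is close to a function of boundedly many nearly Gaussian polynomials. Herry, Malicet and Poly [20] describe the resulting limit laws, and Jones [21] gives a formulation through sequences of primitive elements. Lemma A.1 is a version of this known decomposition, proved here for completeness. Our addition is that the Lipschitz condition passes to the new coordinates and becomes stronger, by a factor $\sqrt j$, along a coordinate of degree $j$.

To our knowledge, neither exponent was previously known for the chance-constrained problem, and Theorem 4.1 is new.

## 3 Problem Definition

This section states the learning problem and reduces it to questions about Lipschitz functions on Gaussian space.

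### 3.1 Setup

Write $\gamma$ for the standard Gaussian measure in any dimension, $\Phi$ for the normal distribution function, and $\sigma(z)=1/(1+e^{-z})$. Norms $\|\cdot\|_q$ of functions are taken under $\gamma$. For a set $A$, let $A^r=\{x:\operatorname{dist}(x,A)<r\}$, where $\operatorname{dist}(x,\emptyset)=\infty$.

**Assumption 3.1 (Data).** $X\sim N(0,I_d)$ and $Y\in\{1,\dots,K\}$, with $K\ge2$. The law of $Y$ given $X$ is arbitrary.

**Assumption 3.2 (Benchmark).** The class $\mathcal F_L$ consists of all classifiers $p=\operatorname{softmax}(f)$ such that every difference $f_i-f_j$ is $L$-Lipschitz for the Euclidean norm, where $L>0$.

This class contains every feedforward network with $1$-Lipschitz activations whose spectral norms have product at most $L/\sqrt2$. For $p\in\mathcal F_L$, each log-odds function
$$\ell_j=\operatorname{logit}p_j=-\ln\sum_{i\ne j}e^{f_i-f_j}$$
is $L$-Lipschitz.

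**Assumption 3.3 (Threshold and tolerance).** $1/2<\varepsilon<1$ and $0<\delta<\ln(1/\varepsilon)$.

The upper limit on $\delta$ excludes a trivial case. Capping all confidences just below $\varepsilon$ meets every budget and costs at most about $\ln(1/\varepsilon)$ in cross-entropy.

These assumptions hold throughout, and $K,L,\varepsilon,\delta$ are fixed. Define
$$t=\operatorname{logit}\varepsilon>0,\qquad \omega(u)=\ln\frac{\sigma(t+u)}{\varepsilon},\qquad \Delta=\omega^{-1}(\delta),\qquad \kappa=(L/\Delta)^2 .$$
The increasing function $\omega(u)$ is the cost of lowering a correct prediction from log-odds $t+u$ to the threshold.

We use the following standard facts [22, 23]. Here $\varphi^{=j}$ denotes the Hermite component of $\varphi$ of degree $j$.

- **(G1)** If $\varphi$ is $1$-Lipschitz, then $\Pr(|\varphi-\mathbb E\varphi|>s)\le2e^{-s^2/2}$ and $\sum_j j\|\varphi^{=j}\|_2^2\le1$.
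- **(G2)** A polynomial $\psi$ of degree at most $D$ satisfies $\|\psi\|_q\le(q-1)^{D/2}\|\psi\|_2$ for $q\ge2$.
- **(G3)** Let $Z,Z'$ be jointly Gaussian, each standard. If their cross-covariance is $\varrho I$, then $\mathbb E[\varphi(Z)\mid Z']=\sum_j\varrho^j\varphi^{=j}(Z')$. If it has operator norm $\varrho$, and $\varphi^{=j}=0$ for all $j\le D$, then $|\mathbb E\varphi(Z)\varphi(Z')|\le\varrho^{D+1}\|\varphi\|_2^2$.
- **(G4)** (Sudakov–Fernique.) If the increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger.

### 3.2 The Probabilistic-Constrained Learning Problem

A *predictor* $q$ assigns a probability vector $q(x)$ to each input, possibly using independent random bits. Set
$$\mathrm{CE}(q)=\mathbb E[-\ln q_Y(X)],\qquad \mathrm{JCW}(q)=\Pr\big(\max_{j\ne Y}q_j(X)\ge\varepsilon\big).$$
Since $\varepsilon>1/2$, the second quantity is the JCW probability of [1]. Their problem, with the Lipschitz bound in place of a regularizer, has value
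$$\mathrm{OPT}=\inf\{\mathrm{CE}(p):p\in\mathcal F_L,\ \mathrm{JCW}(p)\le\alpha\}.$$
The uniform classifier is feasible, so $\mathrm{OPT}\le\ln K$. We call a predictor $q$ **good** if
$$\mathrm{JCW}(q)\le\alpha\qquad\text{and}\qquad\mathrm{CE}(q)\le\mathrm{OPT}+\delta .$$

Let $n^*(d,\alpha)$ be the least $n$ for which some learner, given $n$ i.i.d. examples, returns a good predictor with probability at least $2/3$ under every law satisfying Assumption 3.1.

A *statistical-query* (SQ) learner [24] receives no examples. It adaptively submits functions $\varphi(x,y)\in[-1,1]$. For each one it receives $\mathbb E\varphi(X,Y)$, up to an adversarial error bounded by a tolerance $\tau$.

### 3.3 Properties of the JCW Constraint

The first two lemmas show that it suffices to approximate the benchmark's log-odds to within less than $\Delta$, outside an event much rarer than $\alpha$. Fix $u\in(0,\Delta)$ and define
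$$\nu=\frac{\delta-\omega(u)}{10},\qquad M=\ln\frac K\nu,\qquad\beta=\frac{\nu}{3M}.$$
These constants depend on neither $d$ nor $\alpha$, and $\nu<1/10$. Call $p\in\mathcal F_L$ a *reference classifier* if $\mathrm{JCW}(p)\le\alpha$ and $\mathrm{CE}(p)\le\mathrm{OPT}+\nu$.

**Lemma 3.4 (Confidence repair).** There are a finite set $\mathcal A$ of probability vectors with entries at least $e^{-M}$, and a map $\Psi:\mathbb R^K\to\mathcal A$, both independent of $d$ and $\alpha$, with the following property. Let $\ell$ be the log-odds of a reference classifier. Let $G$ be a function of $X$ and independent noise such that
$$\Pr(\|G-\ell(X)\|_\infty>u)\le\beta\alpha,\qquad\Pr(\|G-\ell(X)\|_\infty>\nu)\le\beta. \tag{1}$$
Then the predictor $\Psi(G)$ satisfies
$$\mathrm{JCW}\le(1+\beta)\alpha,\qquad\mathrm{CE}\le\mathrm{OPT}+\delta-4\nu. \tag{2}$$

*Proof.* Given $g\in\mathbb R^K$, construct $\Psi(g)$ as follows.

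1. Put $w_j=\sigma(g_j)$. Let $\tilde w_j=w_j$ if $g_j\ge t+u$, and $\tilde w_j=\min\{w_j,\varepsilon\}$ otherwise. Then $\tilde w_j\ge e^{-\omega(u)}w_j$.
2. Put $b_j=\tilde w_j/\max\{1,\sum_iw_i\}$, and round it down to a multiple $\bar b_j$ of $\nu/K$.
3. Put $a_j=(1-\nu)\bar b_j+\nu/K$. Then $\sum_ja_j\le1$ and $a_j\ge\max\{(1-\nu)b_j,\nu/K\}$.
4. By a fixed rule, raise coordinates that are below $1/2$, never beyond $1/2$, until the sum is $1$. This is possible because $\sum_j\max\{a_j,1/2\}\ge1$.

The range of $\Psi$ is finite. If $g_j<t+u$, then $a_j\le(1-\nu)\varepsilon+\nu/K<\varepsilon$, so $\Psi(g)_j<\varepsilon$. Hence, when $\|G-\ell\|_\infty\le u$, the event $\Psi(G)_j\ge\varepsilon$ implies $\ell_j\ge t$, that is, $p_j\ge\varepsilon$. This gives the JCW bound.

The function $\ln\sigma$ is $1$-Lipschitz. So $\|G-\ell\|_\infty\le\nu$ implies $e^{-\nu}p_j\le w_j\le e^\nu p_j$ for all $j$, and then
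$$\Psi(G)_y\ge(1-\nu)e^{-\omega(u)-2\nu}p_y\ge e^{-\omega(u)-4\nu}p_y\quad\text{for all }y.$$
On the complementary event the loss is at most $M$. Therefore
$$\mathrm{CE}\le\mathrm{OPT}+\nu+\omega(u)+4\nu+\beta M\le\mathrm{OPT}+\delta-4\nu.\qquad\square$$

**Lemma 3.5 (Selection).** Suppose a family of predictors contains one that satisfies (2). Suppose also that, for every member, we have an estimate of CE within $\nu$ and an estimate of JCW within $\beta\alpha$. Let $\hat q$ minimize the estimated CE among members whose estimated JCW is at most $(1+2\beta)\alpha$. Then the predictor that outputs the uniform vector with probability $3\beta$, and follows $\hat q$ otherwise, is good.

*Proof.* The member satisfying (2) is eligible. So $\mathrm{CE}(\hat q)\le\mathrm{OPT}+\delta-2\nu$ and $\mathrm{JCW}(\hat q)\le(1+3\beta)\alpha$. Mixing multiplies JCW by $1-3\beta$ and adds at most $3\beta\ln K\le\nu$ to CE. $\square$

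The next lemma underlies both lower bounds. For $h:\mathbb R^d\to[0,1]$, let $P_h$ be the law under which $Y=2$ with probability $h(X)$ and $Y=1$ otherwise. For a predictor $q$, let $S_q(x)=\Pr(q_1(x)\ge\varepsilon)$.

**Lemma 3.6 (Good predictors must be confident).** For each $r>\Delta/L$ there is $\eta_r\in(0,1)$, independent of $d$ and $\alpha$, with the following property. If $h$ vanishes outside a set $A$ with $\gamma(A^r)\le\eta_r$, then every good predictor for $P_h$ satisfies
$$\mathbb E S_q>\eta_r\qquad\text{and}\qquad\mathbb E[S_qh]\le\alpha .$$

*Proof.* The second inequality holds because $\mathbb E[S_qh]\le\mathrm{JCW}(q)$. For the first, put
$$\vartheta=\min\{t,(\omega(Lr)-\delta)/5\},\qquad M'=\ln(2K)+t+Lr,\qquad\eta_r=\vartheta/M'.$$
Let $\phi(x)=t-\vartheta+L\min\{\operatorname{dist}(x,A),r\}\ge0$. The logits $f_1=\phi+\ln(K-1)$ and $f_2=\dots=f_K=0$ define a classifier $p\in\mathcal F_L$ with $p_1=\sigma(\phi)$.

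On $A$ we have $p_1<\varepsilon$, and everywhere $p_j\le1/2$ for $j\ne1$. So $\mathrm{JCW}(p)=0$. The loss of $p$ is at most $M'$ on $A^r$, and at most $\ln(1/\varepsilon)-\omega(Lr)+\vartheta$ elsewhere. Thus
$$\mathrm{OPT}\le\ln(1/\varepsilon)-\omega(Lr)+2\vartheta .$$
If $\mathbb ES_q\le\eta_r$, then $\Pr(Y=1,\ q_1<\varepsilon)\ge1-2\eta_r$, so $\mathrm{CE}(q)\ge\ln(1/\varepsilon)-2\vartheta$. The excess loss is then at least $\omega(Lr)-4\vartheta>\delta$, and $q$ is not good. $\square$

**Remark 3.7.** In the definition of $\phi$, replace $A$ by a finite subset and the Euclidean norm by a slightly smaller polyhedral norm. The result is an $L$-Lipschitz ReLU network, which can be made uniformly close to $\phi$ on any ball. Its JCW can therefore be made arbitrarily small, and its loss arbitrarily close to that of $p$. Both lower bounds below thus persist if the benchmark is restricted to the ReLU networks in $\mathcal F_L$.

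## 4 Methodology

We first prove the concentration theorem and use it to determine the sample exponent. We then turn to computation.

### 4.1 Concentration Around Low-Degree Structure

**Theorem 4.1 (Higher-order Gaussian concentration).** For every integer $k\ge1$ and every $\eta>0$ there is $m=m(k,\eta)$ with the following property. For every $d$ and every $1$-Lipschitz $f:\mathbb R^d\to\mathbb R$, there are polynomials $Q_1,\dots,Q_m$ of degree less than $k$ with $\|Q_i\|_2\le1$, and a $1$-Lipschitz function $g:\mathbb R^m\to\mathbb R$, such that for $X\sim N(0,I_d)$,
$$\Pr\big(|f(X)-g(Q_1(X),\dots,Q_m(X))|>s+\eta\big)\le2e^{-ks^2/2}+\eta\qquad\text{for all }s\ge0. \tag{3}$$

*Proof.* Suppose not. Then for each $n$ there is a centered $1$-Lipschitz function $f_n$ on some $\mathbb R^{d_n}$ for which (3) cannot be achieved with $n$ or fewer polynomials. All limits in $n$ are taken along a fixed free ultrafilter.

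*Step 1: Gaussian coordinates.* Let $\zeta^2=(\eta/2)^3$. Lemma A.1 gives integers $k_1,\dots,k_m\ge1$, a polynomial $\psi$ on $\mathbb R^m$, and vectors $G_n=(G_{n,1},\dots,G_{n,m})$. Each $G_{n,i}$ is a polynomial of pure Hermite degree $k_i$ and norm at most $1$. They satisfy
$$\lim\|f_n-\psi(G_n)\|_2\le\zeta,\qquad G_n\Rightarrow N(0,I_m),\qquad\Gamma_{n,ij}:=\langle\nabla G_{n,i},\nabla G_{n,j}\rangle\to k_i\mathbf 1_{i=j}\ \text{in }L^2 .$$

By (G1), $\|f_n\|_2\le1$. So the laws of $(f_n,G_n)$ are tight, and they converge to the law of a pair $(F,Z)$ with $Z\sim N(0,I_m)$. Let $\bar f(z)=\mathbb E[F\mid Z=z]$. By lower semicontinuity under weak convergence,
$$\mathbb E(F-\bar f(Z))^2\le\mathbb E(F-\psi(Z))^2\le\zeta^2. \tag{4}$$

*Step 2: the Lipschitz condition in the new coordinates.* For $v\in C_c^\infty(\mathbb R^m;\mathbb R^m)$, define the vector field
$$V_n=\sum_ik_i^{-1/2}v_i(G_n)\nabla G_{n,i}.$$
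Use Gaussian integration by parts and the identity $x\cdot\nabla G_{n,i}-\operatorname{div}\nabla G_{n,i}=k_iG_{n,i}$. This gives
$$\mathbb E\langle\nabla f_n,V_n\rangle=\mathbb E\Big[f_n\sum_i\Big(\sqrt{k_i}\,G_{n,i}v_i(G_n)-k_i^{-1/2}\sum_j\partial_jv_i(G_n)\Gamma_{n,ij}\Big)\Big].$$

The left side is at most $\mathbb E\|V_n\|$ in absolute value. Since $\|V_n\|^2-\|v(G_n)\|^2\to0$ in $L^2$, this bound tends to $\mathbb E\|v(Z)\|$. On the right side, Cauchy–Schwarz lets us replace $\Gamma_{n,ij}$ by its limit. What remains is $f_n$ times a bounded continuous function of $G_n$, and the $f_n$ are uniformly integrable. Hence
$$\Big|\mathbb E\Big[\bar f(Z)\sum_i\sqrt{k_i}\,\big(Z_iv_i(Z)-\partial_iv_i(Z)\big)\Big]\Big|\le\mathbb E\|v(Z)\| .$$

Let $w$ be $v$ times the Gaussian density. The last inequality reads
$$\Big|\int\bar f\,\sum_i\sqrt{k_i}\,\partial_iw_i\,dz\Big|\le\int\|w\|\,dz,$$
and $w$ ranges over all of $C_c^\infty(\mathbb R^m;\mathbb R^m)$. By $L^1$–$L^\infty$ duality, $\bar f$ has bounded weak derivatives, with $\sum_ik_i(\partial_i\bar f)^2\le1$ almost everywhere. So it has a version satisfying
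$$|\bar f(z)-\bar f(\tilde z)|^2\le\sum_i\frac{(z_i-\tilde z_i)^2}{k_i}. \tag{5}$$

*Step 3: averaging out the high degrees.* Split $z=(z',z'')$ according to whether $k_i<k$ or $k_i\ge k$, and put $g(z')=\mathbb E\bar f(z',Z'')$. By (5), $g$ is $1$-Lipschitz and $\bar f(z',\cdot)$ is $k^{-1/2}$-Lipschitz. Apply (G1) conditionally on $Z'$, and apply Chebyshev's inequality to (4). For all $s\ge0$,
$$\Pr\big(|F-g(Z')|>s+\eta/2\big)\le2e^{-ks^2/2}+\eta/2 .$$

Finally, $f_n-g(G_n')$ converges in law to $F-g(Z')$. So for some $n\ge m$ the two laws are at Prokhorov distance less than $\eta/2$. For this $n$, (3) holds with the coordinates of $G_n'$ as the polynomials. This contradicts the choice of $f_n$. $\square$

### 4.2 Finite-Sample Feasibility and Optimality

Keep $u,\nu,\beta$ as in Section 3.3. Call an integer $k\ge1$ *admissible* for $\alpha$ if
$$2Ke^{-ku^2/(2L^2)}<\beta\alpha\qquad\text{and}\qquad2Ke^{-k\nu^2/(2L^2)}<\beta. \tag{6}$$
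The second condition does not involve $\alpha$. So as $\alpha\to0$, the least admissible $k$ is
$$(2+o(1))(L/u)^2\ln(1/\alpha). \tag{7}$$

**Proposition 4.2 (Sample upper bound).** If $k$ is admissible for $\alpha$, then $n^*(d,\alpha)\le Cd^{k-1}$ for all $d$, where $C$ does not depend on $d$.

*Proof.* Let $\ell$ be the log-odds of a reference classifier. Apply Theorem 4.1 to each $\ell_j/L$, with $\eta$ to be chosen. Collect the $Km$ polynomials in a vector $Q$, and view the outer functions $g_1,\dots,g_K$ as $1$-Lipschitz functions on $\mathbb R^{Km}$.

Polynomials of degree below $k$ form a space of dimension at most $(d+1)^{k-1}$. For $\zeta\in(0,1)$, its $L^2$ unit ball has a $\zeta$-net of size at most $(3/\zeta)^{(d+1)^{k-1}}$. Replace each coordinate of $Q$ by a nearest net element, and round the value to the nearest point of $\zeta\mathbb Z\cap[-1/\zeta,1/\zeta]$. Call the result $\tilde Q$. By Chebyshev's inequality, $\Pr(\|\tilde Q-Q\|>\eta)\le\eta$ for some $\zeta$ that depends only on $Km$ and $\eta$.

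Put $G_j=Lg_j(\tilde Q(X))$. Then
$$\Pr\big(\|G-\ell(X)\|_\infty>L(s+2\eta)\big)\le2Ke^{-ks^2/2}+(K+1)\eta .$$
The inequalities (6) are strict, so (1) holds for a sufficiently small $\eta$ that does not depend on $d$. By Lemma 3.4, $\Psi(G)$ satisfies (2).

This predictor is determined by $Km$ net elements and a table from a fixed finite grid to $\mathcal A$. Let $\mathcal G$ be the family of all predictors of this form. It does not depend on the data law, and $\ln|\mathcal G|=O(d^{k-1})$. Losses in $\mathcal G$ are bounded by $M$. By Hoeffding's inequality and a union bound, $O\big((\beta\alpha)^{-2}\ln(2|\mathcal G|)\big)$ examples give the estimates required by Lemma 3.5, with probability at least $2/3$. $\square$

### 4.3 The Sample Exponent

For the converse, we place the rare label on a level set of a random polynomial.

**Proposition 4.3 (Sample lower bound).** Let $r>\Delta/L$, and define $b$ by $\Phi(-b)=\eta_r/20$. Suppose an integer $k\ge1$ satisfies
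$$\eta_r\,\Phi(-a)\ge2\alpha,\qquad\text{where }a=r\sqrt k+1+b. \tag{8}$$
Then $n^*(d,\alpha)>d^{k-1}$ for all sufficiently large $d$.

*Proof.* For $x\ne0$, write $\hat x=x/\|x\|$ and $v(x)=\hat x^{\otimes k}$. Let $T$ be a standard Gaussian tensor of order $k$, and set
$$W(x)=\langle T,v(x)\rangle,\qquad A=\{x\ne0:W(x)\le-a\},\qquad h=\mathbf 1_A .$$
Each $W(x)$ is standard normal, and $\mathbb EW(x)W(y)=\langle\hat x,\hat y\rangle^k$. Limits below are as $d\to\infty$.

*Step 1: the neighborhood of $A$ is small.* Let $\|x\|>r$, and let $y,y'$ lie within distance $r$ of $x$. Then
$$\|v(y)-v(y')\|^2=2(1-\langle\hat y,\hat y'\rangle^k)\le k\|\hat y-\hat y'\|^2\le\frac{k\|y-y'\|^2}{(\|x\|-r)^2}.$$
Put $O(x)=\sup_{\|y-x\|\le r}(W(x)-W(y))$. Compare with a linear Gaussian process by (G4), and apply (G1) to $O(x)$ as a Lipschitz function of $T$. This gives
$$\mathbb E\,O(x)\le\frac{r\sqrt{kd}}{\|x\|-r},\qquad\operatorname{Var}O(x)\le\frac{kr^2}{(\|x\|-r)^2}.$$
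Since $\|X\|/\sqrt d\to1$ in probability, $\Pr(O(X)>r\sqrt k+1)\to0$.

If $X\in A^r$, then $W(X)\le-a+O(X)$. Hence $\mathbb E\gamma(A^r)\le\Phi(-b)+o(1)$. By Markov's inequality, $\gamma(A^r)\le\eta_r$ with probability at least $9/10$ for large $d$.

*Step 2: the sample does not locate $A$.* Run any learner on $n\le d^{k-1}$ examples from $P_h$, and let $S=S_q$ for its output $q$. Let $\Pi$ be the orthogonal projection onto the span of $v(X_1),\dots,v(X_n)$. The labels depend on $T$ only through $\Pi T$.

Take an independent copy $T'$ of $T$, and put $\tilde T=(I-\Pi)T+\Pi T'$. Given the inputs, $\tilde T$ is standard Gaussian and independent of $\Pi T$. It is therefore independent of $S$. Define $\tilde W$ and $\tilde A$ from $\tilde T$ in the same way as $W$ and $A$.

Let $X,X'$ be fresh independent inputs, and let $\Sigma=\mathbb E\,v(X)v(X)^\top$. Then $\|\Sigma\|_{\rm HS}^2=\mathbb E\langle\hat X,\hat X'\rangle^{2k}\le(2k/d)^k$. Since $\Pi$ has rank at most $n$,
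$$\mathbb E(W(X)-\tilde W(X))^2=2\,\mathbb E\operatorname{tr}(\Pi\Sigma)\le2\sqrt n\,(2k/d)^{k/2}\to0 .$$
Because $W(X)$ is standard normal, this implies $\mathbb E\gamma(A\triangle\tilde A)\to0$. By independence and (G3),
$$\mathbb E\Big(\int S\,(\mathbf 1_{\tilde A}-\Phi(-a))\,d\gamma\Big)^2\le\mathbb E|\langle\hat X,\hat X'\rangle|^k\to0 .$$
Together these show that
$$\int Sh\,d\gamma-\Phi(-a)\int S\,d\gamma\to0\quad\text{in probability}, \tag{9}$$
uniformly over learners.

*Step 3: conclusion.* If $\gamma(A^r)\le\eta_r$ and $q$ is good, then Lemma 3.6 and (8) make the difference in (9) at most $-\alpha$. So the success probability, averaged over $T$, is at most $1/10+o(1)$. For large $d$ it is below $2/3$ for some $T$. $\square$

**Theorem 4.4 (Sample exponent).** Under Assumptions 3.1–3.3, for every $\xi\in(0,1)$ there is $\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0)$ and all sufficiently large $d$ (depending on $\alpha$),
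$$d^{(2-\xi)\kappa\ln(1/\alpha)}\le n^*(d,\alpha)\le d^{(2+\xi)\kappa\ln(1/\alpha)}.$$

*Proof.* Proposition 4.2 gives $n^*\le d^k$ for large $d$, with $k$ as in (7). For the lower bound, recall that $\ln\Phi(-a)\sim-a^2/2$ as $a\to\infty$. So the largest $k$ satisfying (8) is $(2+o(1))r^{-2}\ln(1/\alpha)$. Choose $u<\Delta$ and $r>\Delta/L$ close enough to $\Delta$ and $\Delta/L$, and then choose $\alpha_0$ small enough. $\square$

**Remark 4.5.** The upper bound extends to inputs $X=\Xi(Z)$, where $\Xi$ is a known $1$-Lipschitz map and $Z\sim N(0,I_d)$. In training and in prediction, replace each input by a draw from the law of $Z$ given that input. Every benchmark $p$ becomes the Lipschitz benchmark $p\circ\Xi$. Only the latent dimension $d$ enters the bound.

### 4.4 Solving the Constrained Problem

The learner of Proposition 4.2 searches a family of size $\exp(O(d^{k-1}))$. To avoid that search, we perturb the input by noise of variance about $1/k$. This moves the log-odds by the amount that Theorem 4.1 allows, and it makes the posterior nearly a polynomial.

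Write $H_\mu$ for the orthonormal Hermite polynomial with multi-index $\mu$.

**Algorithm 1 (Chance-constrained training).** Take an admissible $k$, and set
$$\theta=k^{-1/2},\qquad\lambda=\frac{\beta\alpha}{6K},\qquad D=\lceil2k\ln(1/\lambda)\rceil,\qquad N=(d+1)^D .$$

1. For every label $y$ and every $|\mu|\le D$, compute an estimate $\hat c_{y\mu}$ of $\mathbb E[\mathbf 1_{Y=y}H_\mu(X)]$, accurate to $\lambda/\sqrt N$.
2. Let $\hat\rho_y$ be $\sum_{|\mu|\le D}(\cos\theta)^{|\mu|}\hat c_{y\mu}H_\mu$, clipped to $[0,1]$ and rounded down to a multiple of $\lambda$.
3. By simulation, estimate the masses $\gamma\{\hat\rho=c\}$ by numbers $\hat m_c\ge0$, with total absolute error at most $3\lambda$.
4. Over tables $\pi(a\mid c)$ of distributions on $\mathcal A$, solve the linear program
$$\min\ \sum_{c,a,y}\hat m_c\,\pi(a\mid c)\,c_y\ln\frac1{a_y}\qquad\text{s.t.}\qquad\sum_{c,a,y}\hat m_c\,\pi(a\mid c)\,c_y\mathbf 1\{\max_{j\ne y}a_j\ge\varepsilon\}\le(1+2\beta)\alpha .$$
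5. On input $x$, output the uniform vector with probability $3\beta$. Otherwise draw $Z\sim N(0,I_d)$ and output $a\sim\pi(\cdot\mid\hat\rho(x\cos\theta+Z\sin\theta))$.

Running time is counted in real arithmetic operations and random draws.

**Theorem 4.6 (Algorithmic upper bound).** Under Assumptions 3.1–3.3, there are an absolute constant $C$ and a number $\alpha_0>0$ such that the following holds for all $\alpha\in(0,\alpha_0)$ and all $d\ge2$. With $u=\Delta/2$ and the least admissible $k$, Algorithm 1 returns a good predictor with probability at least $2/3$. It uses at most $d^{C\kappa\ln^2(1/\alpha)}$ examples and time. It can also be run as an SQ learner, with the same bound on the number of queries and on $1/\tau$.

*Proof.* Let $X_s=X\cos s+Z\sin s$. Its derivative $\dot X_s$ is standard Gaussian and independent of $X_s$. For smooth $1$-Lipschitz $f$, Jensen's inequality gives the Maurey–Pisier bound [25]:
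$$\mathbb Ee^{z(f(X_\theta)-f(X))}\le\frac1\theta\int_0^\theta\mathbb Ee^{z\theta\langle\nabla f(X_s),\dot X_s\rangle}\,ds\le e^{z^2\theta^2/2}\qquad(z\in\mathbb R).$$
Mollification extends this to all $1$-Lipschitz $f$. So the log-odds $\ell$ of a reference classifier satisfy
$$\Pr(\|\ell(X_\theta)-\ell(X)\|_\infty>Ls)\le2Ke^{-ks^2/2}.$$
By (6) and Lemma 3.4, the predictor $\Psi(\ell(X_\theta))$ satisfies (2).

Let $\rho_y(x)=\Pr(Y=y\mid X_\theta=x)$. By (G3), its Hermite coefficients are $(\cos\theta)^{|\mu|}\mathbb E[\mathbf 1_{Y=y}H_\mu(X)]$. Its part above degree $D$ has norm at most $(\cos\theta)^D\le e^{-D/(2k)}\le\lambda$. Estimation and rounding each add at most $\lambda$, and clipping adds nothing. Hence
$$\sum_y\|\hat\rho_y-\rho_y\|_1\le3K\lambda .$$

Consider all randomized $\mathcal A$-valued rules that see only $X_\theta$. Each induces a table $\pi$ by conditioning on $\hat\rho(X_\theta)$, and every table is induced by the rule that samples from it. The constraint function in step 4 differs from the rule's JCW by at most $3K\lambda+3K\lambda=\beta\alpha$. The objective differs from its CE by at most $M\beta\alpha\le\nu$. Lemma 3.5 now shows that the output is good.

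It remains to count resources. Put $B=2\sqrt N/\lambda$. Clipping $H_\mu$ to $[-B,B]$ changes the expectation in step 1 by at most $\|H_\mu\|_2^2/B=1/B$. So each coefficient needs one query of tolerance $B^{-2}$. With probability at least $5/6$, $O(B^4\ln(KN))$ examples answer all of these at most $KN$ queries.

The vector $\hat\rho$ takes at most $(1+1/\lambda)^K$ values. So step 3 succeeds with probability at least $5/6$ using $\alpha^{-O(K)}$ draws. The linear program is a fractional multiple-choice knapsack problem of size $\alpha^{-O(K)}$, which the greedy method solves in polynomial time. The total cost is $N^{O(1)}\alpha^{-O(K)}$. By (7), $D=(16+o(1))\kappa\ln^2(1/\alpha)$, and the stated bound follows for small $\alpha$. $\square$

**Remark 4.7.** The correctness argument used only that $k$ is admissible. Taking $\alpha=1$ removes the constraint and gives time $d^{O(1)}$, with an exponent that depends only on $K,L,\varepsilon,\delta$. The growth of both exponents is therefore caused by the budget.

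### 4.5 The Query Exponent

We now show that the second logarithm is necessary for SQ learners. The rare label is placed on a union of many distant halfspaces. A halfspace at distance $R$ gains only a factor of about $e^{rR}$ in measure when it is enlarged by $r$. The union nevertheless supports a law that matches a number of Gaussian moments of order $R^2$.

**Lemma 4.8 (An isolated set with many Gaussian moments).** Fix $r>\Delta/L$. For all sufficiently small $\alpha$ there are a dimension $J$, a set $A\subset\mathbb R^J$, and a function $h_0:\mathbb R^J\to[0,1]$ vanishing outside $A$, such that
$$\gamma(A^r)\le\eta_r,\qquad\eta_r\,\mathbb Eh_0\ge2\alpha,\qquad h_0^{=j}=0\ \text{ for }1\le j\le D:=\Big\lfloor\frac{\ln^2(1/\alpha)}{400r^2}\Big\rfloor .$$

*Proof.* Put $R=\ln(1/\alpha)/(2r)$, so that $D=\lfloor R^2/100\rfloor$. Take $\alpha$ small enough that $D\ge1$, and define
$$J=\lfloor\eta_r/\Phi(r-R)\rfloor,\qquad A=\{z:\max_iz_i>R\},\qquad\mu=\Phi(-R).$$
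A union bound gives $\gamma(A^r)\le\eta_r$. As $\alpha\to0$, $J\mu\sim\eta_re^{r^2/2}\sqrt\alpha$. So for small $\alpha$,
$$\gamma(A)=1-(1-\mu)^J\ge J\mu/2\ge\eta_r\sqrt\alpha/2 .$$

*Step 1: approximate matching.* Let $Z,Z'$ be standard Gaussian vectors with cross-covariance $I/3$. Then
$$\mu':=\Pr(Z_1>R,\ Z_1'>R)\le\Pr(Z_1+Z_1'>2R)\le e^{-3R^2/4}.$$
Let $w=\mathbf 1_A/\gamma(A)$. By (G3),
$$\sum_{j\ge1}3^{-j}\|w^{=j}\|_2^2=\frac{(1-2\mu+\mu')^J-(1-\mu)^{2J}}{\gamma(A)^2}\le\frac{J\mu'}{\gamma(A)^2}\le e^{-R^2/5}.$$
The last step holds for small $\alpha$, because $J\le1/\mu=e^{R^2/2+o(R^2)}$ and $\gamma(A)^{-2}=e^{O(R)}$.

Write $\mathbb E_A$ for the Gaussian expectation conditioned on $A$. By Cauchy–Schwarz, every polynomial $\chi$ of degree at most $4D$ satisfies
$$|\mathbb E_A\chi-\mathbb E\chi|\le9^De^{-R^2/10}\|\chi\|_2\le2000^{-D}\|\chi\|_2. \tag{10}$$

*Step 2: exact matching.* Let $\psi$ have degree at most $D$ and $\|\psi\|_2=1$. By (G2), $\|\psi^2\|_2\le3^D$ and $\|\psi^4\|_2\le49^D$. So (10) gives $\mathbb E_A\psi^2\ge1/2$ and $\mathbb E_A\psi^4\le2\cdot9^D$. By Hölder's inequality and (10) again,
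$$\mathbb E_A|\psi|\ge\frac{(\mathbb E_A\psi^2)^{3/2}}{(\mathbb E_A\psi^4)^{1/2}}\ge\frac{3^{-D}}4\ge|\mathbb E\psi-\mathbb E_A\psi| .$$
Thus the functional $\psi\mapsto\mathbb E\psi-\mathbb E_A\psi$, on polynomials of degree at most $D$, is bounded by $\mathbb E_A|\psi|$. By the Hahn–Banach theorem it equals $\mathbb E_A[b\psi]$ for some function $b$ with $|b|\le1$.

Set $h_0=\mathbf 1_A(1+b)/2$. Then $\mathbb E[h_0\psi]=\frac12\gamma(A)\,\mathbb E\psi$ for all such $\psi$, so the components of degrees $1,\dots,D$ vanish. Finally, $\eta_r\mathbb Eh_0\ge\eta_r^2\sqrt\alpha/4\ge2\alpha$ for small $\alpha$. $\square$

**Theorem 4.9 (SQ lower bound).** Under Assumptions 3.1–3.3, there is $\alpha_0>0$ such that the following holds for each $\alpha\in(0,\alpha_0)$ and all sufficiently large $d$ (depending on $\alpha$). Let $\Lambda=d^{\,10^{-4}\kappa\ln^2(1/\alpha)}$. Consider any SQ learner that makes at most $\Lambda$ queries of tolerance $1/\Lambda$. There are a data law and a valid oracle for which it returns a good predictor with probability less than $1/2$.

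*Proof.* Apply Lemma 4.8 with $r=2\Delta/L$. Then $D=\lfloor\kappa\ln^2(1/\alpha)/1600\rfloor$, so $\Lambda\le d^{D/6}$ for small $\alpha$. Let $U$ be a uniformly random $J\times d$ matrix with orthonormal rows. Put
$$h_U(x)=h_0(Ux),\qquad m_0=\mathbb Eh_0,\qquad\bar h_U=h_U-m_0 .$$
The $r$-neighborhood of $\{x:Ux\in A\}$ has measure at most $\eta_r$, so Lemma 3.6 applies to $P_{h_U}$.

Let $V$ be an independent copy of $U$. By (G3), $|\langle\bar h_U,\bar h_V\rangle|\le\|UV^\top\|_{\rm op}^{D+1}$, where the inner product is that of $L^2(\gamma)$. Each of the $J^2$ entries of $UV^\top$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^d$. Hence $\mathbb E\|UV^\top\|_{\rm op}^{2D+2}=O(d^{-D-1})$. Here and below, implied constants depend only on $J$ and $D$.

The operator norm of $\mathbb E[\bar h_U\otimes\bar h_U]$ is at most its Hilbert–Schmidt norm. So for every fixed function $\chi$,
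$$\mathbb E_U\langle\chi,\bar h_U\rangle^2\le\|\chi\|_2^2\,\big(\mathbb E\langle\bar h_U,\bar h_V\rangle^2\big)^{1/2}=O(d^{-(D+1)/2})\,\|\chi\|_2^2. \tag{11}$$

Fix the learner's random seed. Run it with exact answers for the law $P_{m_0}$, under which the label is independent of the input. Its queries and its output $q$ then do not depend on $U$.

For a query $\varphi$, the expectations under $P_{h_U}$ and $P_{m_0}$ differ by $\langle\varphi(\cdot,2)-\varphi(\cdot,1),\bar h_U\rangle$. By (11), Chebyshev's inequality and a union bound, all the answers are also valid for $P_{h_U}$, except with probability
$$O(\Lambda^3d^{-(D+1)/2})=O(d^{-1/2}).$$
Also by (11), $|\langle S_q,\bar h_U\rangle|<\alpha$ with probability $1-o(1)$. If $q$ were good for $P_{h_U}$, Lemma 3.6 would give
$$\langle S_q,\bar h_U\rangle\le\alpha-\eta_rm_0\le-\alpha .$$

Take the oracle that returns the $P_{m_0}$ answer whenever that answer is valid, and the true answer otherwise. Against it, the success probability averaged over $U$ and the seed is $o(1)$, uniformly over learners. Some $U$ therefore gives the required law. $\square$

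## 5 Conclusion

For Lipschitz benchmarks on Gaussian inputs, a confident-error budget changes the degree of the polynomial cost of learning. When the dimension tends to infinity first and the budget then tends to zero, the sample exponent is $(2+o(1))\kappa\ln(1/\alpha)$. The SQ exponent is of order $\kappa\ln^2(1/\alpha)$. The sample lower bound covers every procedure, including constrained training, post-hoc calibration and their combinations. A general training guarantee of the form $\mathrm{poly}(d,1/\alpha)$ must therefore assume more than Lipschitz continuity of the benchmark, or restrict the labels.

**Limitations and future work.** The proof of Theorem 4.1 uses compactness and gives no explicit bound on $m(k,\eta)$. Theorems 4.4 and 4.9 accordingly make no claim about moderate dimensions; the hidden dimension in Theorem 4.9 is also very large. The SQ exponent is determined only up to an absolute constant. Its lower bound applies to gradient methods that use inexact expectations of bounded functions, but not to algorithms that inspect individual examples. Thresholds $\varepsilon\le1/2$, unknown non-Gaussian inputs, and learners that must return a Lipschitz network remain open.

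## A Appendix

This appendix proves the decomposition used in Theorem 4.1. As noted in Section 2, it is a form of the results in [19–21].

### A.1 Gaussian Coordinates for a Sequence of Functions

We use standard Wiener chaos notation [26]. A polynomial of pure Hermite degree $j$ equals $I_j(A)$ for a unique symmetric tensor $A$ of order $j$, and $\mathbb E[I_j(A)I_j(A')]=j!\langle A,A'\rangle$. Let $\tilde\otimes_r$ denote the symmetrized contraction of $r$ indices. For $i\le j$,
$$I_j(A)I_i(A')=\sum_{r=0}^ir!\binom ir\binom jrI_{i+j-2r}(A\tilde\otimes_rA'), \tag{12}$$
$$\langle\nabla I_j(A),\nabla I_i(A')\rangle=\sum_{r=1}^ir\cdot r!\binom ir\binom jrI_{i+j-2r}(A\tilde\otimes_rA'). \tag{13}$$
Limits in $n$ are taken along a fixed free ultrafilter.

**Lemma A.1 (Gaussian coordinates).** Let $f_n:\mathbb R^{d_n}\to\mathbb R$ be centered and $1$-Lipschitz, and let $\zeta>0$. There are integers $k_1,\dots,k_m\ge1$, a polynomial $\psi$ on $\mathbb R^m$, and polynomials $G_{n,i}$ of pure Hermite degree $k_i$ with $\|G_{n,i}\|_2\le1$, such that:

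1. $\lim\|f_n-\psi(G_n)\|_2\le\zeta$;
2. $\lim\|\langle\nabla G_{n,i},\nabla G_{n,j}\rangle-k_i\mathbf 1_{i=j}\|_2=0$ for all $i,j$;
3. $G_n$ converges in law to $N(0,I_m)$.

*Proof.* Equip $L^2$-bounded sequences $(F_n)$ with the seminorm $\lim\|F_n\|_2$, and identify sequences at distance zero. The sequences of pure degree $j$ form a Hilbert space $\mathbf H_j$, since it is an ultraproduct of Hilbert spaces.

Let $\mathbf D_j\subset\mathbf H_j$ be the closed span of the sequences $I_j(B_n\tilde\otimes_0C_n)$. Here $B_n,C_n$ are bounded sequences of symmetric tensors of orders $r$ and $j-r$, with $0<r<j$. Let $\mathbf P_j$ be the orthogonal complement of $\mathbf D_j$ in $\mathbf H_j$, and call its elements *primitive*. In particular $\mathbf P_1=\mathbf H_1$.

*(1)* Let $\mathbf V_j$ be the span of the products of primitive sequences whose degrees sum to at most $j$, including the empty product. We claim that every bounded sequence of polynomials of degree at most $j$ lies in the closure of $\mathbf V_j$.

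For $j=0$ this is clear. For the induction step, it suffices to treat the generators of $\mathbf D_j$, because $\mathbf H_j=\mathbf P_j\oplus\mathbf D_j$. By (12), $I_j(B_n\tilde\otimes_0C_n)$ differs from $I_r(B_n)I_{j-r}(C_n)$ by a bounded sequence of degree at most $j-2$. The induction hypothesis covers that difference. It also places the two factors in the closures of $\mathbf V_r$ and $\mathbf V_{j-r}$. By (G2), multiplication is continuous in these degrees:
$$\|FF'\|_2\le\|F\|_4\|F'\|_4\le3^{j/2}\|F\|_2\|F'\|_2 .$$
This proves the claim.

By (G1), the part of $f_n$ above degree $j$ has norm at most $(j+1)^{-1/2}$. So $(f_n)$ is within $\zeta$ of a polynomial in finitely many primitive sequences. Within each $\mathbf P_j$, express these sequences in an orthonormal basis of their span. Choose representatives of norm at most $1$ for the basis elements, and call them $G_{n,1},\dots,G_{n,m}$. By continuity of multiplication, (1) holds.

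*(2)* Let $I_j(A_n)$ be primitive and let $0<r<j$. View $A_n$ as a $d_n^r\times d_n^{j-r}$ matrix $A_n^{(r)}$. Since $A_n$ is symmetric, $\|A_n^{(r)}\|_{\rm op}=\langle A_n,B_n\tilde\otimes_0C_n\rangle$ for some symmetric tensors $B_n,C_n$ of norm at most $1$. Orthogonality to $\mathbf D_j$ then gives $\lim\|A_n^{(r)}\|_{\rm op}=0$.

Let $I_i(A_n')$ be another primitive sequence, with $i\le j$. In (13), every term with $r<j$ tends to zero, because
$$\|A_n\tilde\otimes_rA_n'\|\le\|A_n^{(r)}\|_{\rm op}\|A_n'\| .$$
The only other term occurs when $r=i=j$, and it equals the constant $j\,\mathbb E[I_j(A_n)I_j(A_n')]$. Orthonormality now gives (2).

*(3)* We follow the argument of [27]. Let $\varphi_n(z)=\mathbb E\exp(\mathrm i\langle z,G_n\rangle)$. Integration by parts gives $k_j\mathbb E[G_{n,j}F]=\mathbb E\langle\nabla G_{n,j},\nabla F\rangle$. Take $F=\exp(\mathrm i\langle z,G_n\rangle)$ and use (2) to obtain
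$$\partial_j\varphi_n(z)=-z_j\varphi_n(z)+o(1),$$
uniformly on bounded sets. So the gradient of $e^{\|z\|^2/2}\varphi_n(z)$ tends to zero uniformly on bounded sets. Since $\varphi_n(0)=1$, we get $\varphi_n(z)\to e^{-\|z\|^2/2}$. The laws of $G_n$ are tight, so they converge to $N(0,I_m)$. $\square$
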